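# Opaque trees: When proximity search needs log n distance computations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, for every metric space $X$, how many distance computations an approximate nearest neighbor query requires when the data set consists of $n$ points of $X$. In the distance oracle model there are exactly three possibilities: $O(1)$, $\Theta(\log n)$ and $\Theta(n)$. The answer does not depend on the approximation factor or on the use of randomness. The doubling condition separates the first two cases from the third. The first is separated from the second by a single geometric obstruction, a binary tree in which every cluster looks like one point from the outside.

When this obstruction is absent from a doubling space, we give, for any fixed $\beta>0$, a data structure of size $O(n^{1+\beta})$ that answers every query with $O(1)$ distance computations and in $O(\log n)$ time. The same obstruction determines the cost of exact search in growth-restricted metrics.

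## 1 Introduction

In nearest-neighbor search (NNS), a set $S$ of $n$ points in a metric space is known in advance, and we must find a point of $S$ close to a query $q$. A point $x\in S$ is a *valid* answer to $(1+\epsilon)$-NNS if $d(q,x)\le(1+\epsilon)\,d(q,S)$. When objects are expensive to compare, the main cost of a query is the number of distances that it evaluates.

Krauthgamer and Lee [KL04, Section 3] formalize this cost in the *distance oracle model*. All distances inside $S$ are known. The query is an arbitrary point of an arbitrary metric space containing $S$. The algorithm learns about it only through *probes*, where probing $x\in S$ reveals $d(q,x)$. For data of bounded dimension, their navigating nets and later refinements use $O(\log n)$ probes. This is regarded as optimal because $\Omega(\log n)$ probes are needed on the leaves of a certain weighted tree [KL04, Lemma 3.2].

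That lower bound concerns one family of metrics, and it is not always representative. If $S$ lies on the real line, then a single probe finds a 3-approximate nearest neighbor of any query (see Section 1.4). So which spaces need the logarithm? Can a space be hard without containing anything like the tree of [KL04]? Can it need, say, $\log\log n$ or $\sqrt{\log n}$ probes? We show that in bounded dimension a suitable relaxation of that tree is the only source of hardness, and that no intermediate growth rate occurs.

**1.1 Opaque trees.** The *doubling dimension* $\dim(X)$ is the logarithm of the least $\lambda$ such that each bounded subset of $X$ is a union of $\lambda$ sets of at most half its diameter. All logarithms are to base 2. The space is *doubling* if $\dim(X)<\infty$. We write $B(x,r)$ for a closed ball.

Place a set $T$ of $2^k$ points at the leaves of a complete binary tree of depth $k$. A *cluster* is the set of leaves below a node. For $y\in T$ let $s_y=d(y,T\setminus\{y\})$, with $s_y=\infty$ if $k=0$.

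**Definition.** Let $0<\eta\le 1/4$. We call $T$ an *$\eta$-opaque tree of depth $k$* if, for every cluster $C$, all $y,y'\in C$ and all $x\in T\setminus C$, the following hold.

1. *Separation:* $d(y,y')\le\eta\, d(x,y)$.
2. *Opacity:* $|d(x,y)-d(x,y')|\le\eta\,(s_y+s_{y'})$.

Let $h_\eta(X)$ be the supremum of the depths of the $\eta$-opaque trees in $X$, and let $h(X)=h_{1/4}(X)$.

By separation, $s_y$ is the distance from $y$ to its sibling leaf. The error allowed by opacity is therefore measured at the finest scale of each leaf, and this scale may vary from leaf to leaf. Here are three examples.

1. On the line, a point outside the interval between siblings $y,y'$ violates opacity. Hence $h(\mathbb R)=1$.
2. Let $\mathbb U$ be the space of infinite binary strings, where two strings that first differ in position $i$ are at distance $10^{-i}$. Then $h(\mathbb U)=\infty$. Since $\mathbb U$ is bi-Lipschitz equivalent to a subset of $\mathbb R$, finiteness of $h$ is not a bi-Lipschitz invariant.
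3. For $0<\alpha<1$, the snowflake $(\mathbb R,|x-y|^\alpha)$ has $h=\infty$. Indeed, if $T$ is opaque, then so is $T\cup(T+u)$ for large $u$, because $u^\alpha\to\infty$ while $(u+c)^\alpha-u^\alpha\to0$. The Heisenberg group with its Carnot–Carathéodory metric also has $h=\infty$, since its center is a snowflaked line.

**1.2 Our results.** Fix $\epsilon>0$, which need not be small. Let $D_X(n)$ be the maximum, over all $S\subseteq X$ with $|S|\le n$, of the worst-case number of probes of the best deterministic $(1+\epsilon)$-NNS algorithm for $S$. Define $R_X(n)$ in the same way for randomized algorithms that answer each query correctly with probability at least $2/3$. As the model prescribes, queries need not belong to $X$.

**Theorem 1.1.** *Let $X$ be a metric space and let $\epsilon>0$.*

*(a) If $X$ is doubling and $h(X)<\infty$, then $D_X(n)$ and $R_X(n)$ are $O(1)$.*

*(b) If $X$ is doubling and $h(X)=\infty$, then both are $\Theta(\log n)$, and $D_X(n)\ge\lfloor\log n\rfloor$ for all $n$.*

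*(c) If $X$ is not doubling, then both are $\Theta(n)$, and $D_X(n)\ge n-1$ for all $n$.*

In particular, if $D_X(n)<\lfloor\log n\rfloor$ for a single $n$ and a single $\epsilon$, then $D_X$ is bounded for every $\epsilon$. This threshold is exact: for $\epsilon=3$ we have $D_{\mathbb U}(n)=\lfloor\log n\rfloor$.

The main part of the theorem is (a). It follows from a bound for individual data sets (Theorem 2.1): writing $h=h(S)$, every query can be answered with

$$2^{h}\left(h+2^{O(\dim(S))}\right)+(2+1/\epsilon)^{O(\dim(S))}$$

probes. An exponential dependence on $h$ is necessary for deterministic algorithms, even in bounded dimension (Lemma 3.4).

Case (a) can be realized efficiently. For every fixed $\beta>0$, a structure built in expected time $O(n^{1+\beta})$ answers queries with $O(1)$ probes in $O(\log n)$ time (Theorem 2.2). This case includes all finite-dimensional normed spaces and all finite-dimensional Alexandrov spaces of nonnegative curvature (Theorem 2.3). It is closed under finite unions, since the parts can be searched separately.

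Finally, when $S\cup\{q\}$ has bounded Karger–Ruhl dimension, *exact* NNS takes $O(1)$ probes if $h(X)<\infty$ and $\Theta(\log n)$ probes otherwise (Theorem 2.4).

**1.3 Related work.** In a doubling space, navigating nets [KL04] use $O(\log\Delta)$ probes, where $\Delta$ is the aspect ratio of $S$. Har-Peled and Mendel [HM06] and Cole and Gottlieb [CG06] achieve query time $2^{O(\dim(S))}\log n+(1/\epsilon)^{O(\dim(S))}$ in linear space. The logarithm remains in recent graph-based structures [GHSV26]. Table 1 compares these bounds with ours. We remove the logarithm from the number of probes in every space where this is possible. On the other hand, our structure is static, its size is slightly superlinear, and its constants are large.

| | Assumption | Space | Query time | Probes |
|---|---|---|---|---|
| [KL04] | doubling | $O(n)$ | $O(\log\Delta)$ | $O(\log\Delta)$ |
| [HM06, CG06] | doubling | $O(n)$ | $O(\log n)$ | $O(\log n)$ |
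| [KL04] | a specific tree metric | any | any | $\Omega(\log n)$ |
| This paper | doubling, $h(X)<\infty$ | $O(n^{1+\beta})$ | $O(\log n)$ | $O(1)$ |
| This paper | every other space | any | any | $\Omega(\log n)$ |

Table 1: Bounds for $(1+\epsilon)$-NNS on subsets of a fixed space $X$, with $\epsilon$ and $\beta$ fixed.

The closest earlier characterization is that of Krauthgamer and Lee [KL05]. They show that, for $\epsilon<2/5$, an $n$-point metric admits black-box search in polylogarithmic time and polynomial space if and only if its dimension is $O(\log\log n)$. This does not distinguish (a) from (b). Case (c) is the familiar uniform-metric obstruction, and the upper bound in (b) is known. We include their short proofs for completeness.

Discarding candidates by the triangle inequality is the basis of Vidal's AESA [Vid86], which was observed to make a nearly constant number of probes. Faragó, Linder and Lugosi [FLL93] prove an average-case bound of this kind for random data, assuming that finitely many base points determine all distances up to a constant factor. Moran and Nesterova [MN25] study how accurately a point can be reconstructed from approximate distance queries with given error parameters. In our problem the error is $d(q,S)$, which is unknown.

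Several tools are borrowed. Reducing NNS to point location among balls goes back to [IM98], the greedy order to [Gon85], and recursion on a random sample of a metric space to [Cla99]. Section 2.5 uses an angular condition of Lebedeva, Ohta and Zolotov [LOZ21]. The argument there is a robust form of a bound of Naszódi, Pach and Swanepoel [NPS17] on sequences of spheres that each pass through all later centers. Our main induction is similar in spirit to the extraction of an order from a tree of large rank in model theory [Hod97].

**1.4 Techniques.** A *$\delta$-net* of a set is a maximal subset with pairwise distances at least $\delta$. We use the standard packing bound.

**Lemma 1.1.** ([KL04, Lemma 1.2]) *If all distances between distinct points of $Y\subseteq S$ lie in $[\delta,\alpha\delta]$, where $\delta>0$ and $\alpha\ge2$, then $|Y|\le\alpha^{O(\dim(S))}$.*

**A one-probe 3-NNS algorithm for the line.** Let $S\subset\mathbb R$, and let $a\in S$ be nearest to $q$. Probe the leftmost point $x$, and return the point $y$ for which $d(x,y)$ is closest to the answer $t$. Since $|d(x,a)-t|\le d(q,a)$, we get $|y-a|\le2d(q,a)$, and so $d(q,y)\le3d(q,a)$.

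A navigating net uses each probe at one scale only, whereas this algorithm uses its probe at all scales at once. To do so in general, we keep a family of balls of different radii that might contain $q$, and let each probe eliminate balls of every radius. The *rank* of a family is the number of probes needed to eliminate all of it.

The main step is to find an opaque tree inside a family of large rank. Its two halves must each look like a point from the other, so the requirements on each half seem to depend on the choice of the other. We break this circularity by building the halves at different scales. We first reserve the smallest region that still has large rank. The family keeps a large rank when all details finer than that region are blurred, and we build the first half in the blurred family. To this half the reserved region is just one point, so one probe accounts for all of it. We then probe every point of the first half, and build the second half from what survives in the reserved region.

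## 2 Searching with few probes

We define the rank in Section 2.1 and bound it by means of opaque trees in Section 2.2. The query procedure is in Section 2.3, and its efficient implementation is in Section 2.4. Sections 2.5 and 2.6 treat normed spaces and exact search.

Throughout, $S$ is finite with $n=|S|\ge2$, and $0<\eta\le1/4$. We set $A=3+4/\eta\ge19$. By Lemma 1.1 there is an integer $N=(1/\eta)^{O(\dim(S))}$ that bounds the size of every $\delta$-net of every ball of radius $4A\delta$ in $S$.

**2.1 The elimination game.** A *family* is a finite set $V$ of pairs $(y,r)$ with $y\in S$ and $r>0$. We call such a pair a ball with center $y$ and radius $r$. In each move, the searcher probes a point $x\in S$, an adversary answers with any real number $t$, and $V$ is replaced by

$$V[x,t]=\{(y,r)\in V:\ |d(x,y)-t|\le r\ \text{ and }\ d(x,y)>Ar\}.\tag{2.1}$$

Thus a ball *survives* if it is consistent with the answer and is far from the probe relative to its radius. The *rank* $\operatorname{rk}(V)$ is the least number of moves in which the searcher can force the family to become empty. It is finite, because probing the center of a ball eliminates that ball. Two properties follow directly from the definition.

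- If $W\subseteq V$, then $\operatorname{rk}(W)\le\operatorname{rk}(V)$.
- Any $j$ probes can be answered so that the survivors have rank at least $\operatorname{rk}(V)-j$.

The *radius* of a family is

$$\operatorname{rad}(W)=\min_{z\in S}\ \max_{(y,r)\in W}\,\bigl(d(z,y)+r\bigr),$$

with $\operatorname{rad}(\emptyset)=0$. A minimizing $z$ is called a *center* of $W$.

**Lemma 2.1.** *Every $(y,r)\in V[x,t]$ has $r<t/(A-1)$. If some ball of $V[x,t]$ has its center within distance $\delta$ of $x$, then every $(y,r)\in V[x,t]$ has $d(x,y)+r<2\delta$.*

*Proof.* The first claim follows from $Ar<d(x,y)\le t+r$. If $(y_0,r_0)$ survives and $d(x,y_0)\le\delta$, then $t\le d(x,y_0)+r_0\le(1+1/A)\delta$. Hence every survivor satisfies

$$d(x,y)+r\le t+2r<\frac{A+1}{A-1}\,t\le\frac{(A+1)^2}{A(A-1)}\,\delta<2\delta.\qquad\square$$

The next lemma corresponds to one step down a navigating net.

**Lemma 2.2.** *For every $z\in S$ and $\delta>0$ there are at most $N$ probes after which, whatever the answers, either no survivor has its center in $B(z,4A\delta)$, or the family of survivors has radius less than $2\delta$.*

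*Proof.* Probe a $\delta$-net of $B(z,4A\delta)$. A surviving center in this ball is within $\delta$ of some probe, and Lemma 2.1 applies to that probe. $\square$

**Lemma 2.3.** *Every nonempty family has $\operatorname{rk}(V)\le N(1+\log|V|)$.*

*Proof.* Among the subfamilies with more than $|V|/2$ balls, let $W$ have the least radius $\sigma$. Apply Lemma 2.2 at a center of $W$ with $\delta=\sigma/2$. Either no ball of $W$ survives, or the survivors have radius less than $\sigma$. In both cases at most $|V|/2$ balls survive. Repeat. $\square$

For $\sigma>0$, define the *blurred* family $V^\sigma=\{(y,\max\{r,\sigma\}):(y,r)\in V\}$. The game splits into the scales above $\sigma$ and those below it.

**Lemma 2.4.** $\operatorname{rk}(V)\le\operatorname{rk}(V^\sigma)+N+\max\{\operatorname{rk}(W):W\subseteq V,\ \operatorname{rad}(W)<\sigma\}$.

*Proof.* First play an optimal strategy for $V^\sigma$. Suppose that some $(y,r)\in V$ survives these probes. Its blurred copy was eliminated, although it passes the first test in (2.1) for every probe. So some probe $z$ has $d(z,y)\le A\max\{r,\sigma\}$. Since $d(z,y)>Ar$, this means that $d(z,y)\le A\sigma$.

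By Lemma 2.1, all survivors of $V$ have their centers in $B(z,2A\sigma)$. By Lemma 2.2 with $\delta=\sigma/2$, another $N$ probes leave a subfamily of radius less than $\sigma$. Finish by playing optimally on that subfamily. $\square$

**2.2 Extracting an opaque tree.** Define $m_0=1$ and $m_k=2m_{k-1}+2^{k-1}+2N$. Dividing by $2^k$ and summing gives

$$m_k\le2^k\,(1+k/2+2N).\tag{2.2}$$

**Lemma 2.5.** *If $\operatorname{rk}(V)\ge m_k$, then there is an $\eta$-opaque tree $T$ of depth $k$ in which each point $y$ is the center of a ball $(y,r_y)\in V$ with $r_y\le\eta s_y/2$.*

*Proof.* We use induction on $k$, for all families at once. For $k=0$, take the center of any ball. Now let $k\ge1$.

*Reserving a region.* Among the subfamilies of $V$ of rank at least $m_{k-1}+2^{k-1}$, let $W$ have the least radius. Call this radius $\sigma$, and let $z$ be a center of $W$. By Lemma 2.4 and the minimality of $\sigma$,

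$$\operatorname{rk}(V^\sigma)\ge m_k-N-(m_{k-1}+2^{k-1}-1)=m_{k-1}+N+1.$$

*The first half.* Choose $t$ with $\operatorname{rk}(V^\sigma[z,t])\ge m_{k-1}+N$, and put $u=t/(A-1)$. By Lemma 2.1, every ball $(y,r)$ of this nonempty family satisfies

$$\sigma\le r<u,\qquad |d(z,y)-t|\le r,\qquad (A-2)u\le d(z,y)\le Au.\tag{2.3}$$

Make the probes of Lemma 2.2 with $\delta=u$, and answer them so that the rank drops by at most $N$. We obtain $U\subseteq V^\sigma[z,t]$ with $\operatorname{rk}(U)\ge m_{k-1}$. Since $U$ is nonempty and its centers lie in $B(z,Au)$, we have $\operatorname{rad}(U)<2u$. Let $T_0$ be the tree of depth $k-1$ that the induction hypothesis gives for $U$.

*The second half.* Now play on $W$. Probe the $2^{k-1}$ points of $T_0$, with answers that leave a subfamily $W'$ of rank at least $m_{k-1}$. Let $T_1$ be the tree of depth $k-1$ that the induction hypothesis gives for $W'$.

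Let $T$ be the tree with halves $T_0$ and $T_1$. For $y\in T$, let $r_y$ be the radius of its ball in $U$ or in $W'$. Every ball of $U$ is an enlargement of a ball of $V$, so it suffices to bound these radii.

*Separation.* The set $T_0$ has diameter at most $4u$. So does $T_1$, because $T_1\subseteq B(z,\sigma)$ and $\sigma<u$. By (2.3), the distance between the halves is at least $(A-3)u=4u/\eta$. Hence the halves are disjoint, and separation holds when $C$ and $x$ are in different halves. Within a half, it holds by induction.

*Radii.* If $k=1$, then both radii are less than $u\le\eta s_y/4$. Opacity is trivial in this case, so we are done. If $k\ge2$, then by separation $s_y$ is the same in $T$ as in the half containing $y$. The bound $r_y\le\eta s_y/2$ and opacity within each half are therefore inherited.

*Opacity across the halves.* Let $x\in T_0$ and $y,y'\in T_1$. The balls of $y$ and $y'$ both survived the same answer to the probe $x$, so

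$$|d(x,y)-d(x,y')|\le r_y+r_{y'}.$$

Next let $x\in T_1$ and $y,y'\in T_0$. Using $d(x,z)\le\sigma$ and (2.3),

$$|d(x,y)-d(x,y')|\le|d(z,y)-d(z,y')|+2\sigma\le2(r_y+r_{y'}).$$

In both cases the right-hand side is at most $\eta(s_y+s_{y'})$. $\square$

**2.3 Approximate nearest neighbor query.** We now convert a strategy for the game into a search procedure.

**Theorem 2.1.** *Let $h=h_\eta(S)$ and $\epsilon>0$. There is a deterministic $(1+\epsilon)$-NNS algorithm for $S$ that makes at most*

$$\min\left\{2^h(h+3+4N),\ N(1+\log n)\right\}+\left(\frac{1+1/\epsilon}{\eta}\right)^{O(\dim(S))}$$

*probes, where $N=(1/\eta)^{O(\dim(S))}$.*

List $S$ in *greedy order* $p_1,\dots,p_n$, so that each point is as far as possible from the set of its predecessors. The *insertion radius* $\rho(p_i)$ is the distance from $p_i$ to that set, with $\rho(p_1)=\infty$. The points of insertion radius at least $\delta$ are pairwise at distance at least $\delta$.

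**Lemma 2.6.** *For every $q$ and $\epsilon>0$, the first point $p$ in the greedy order with $d(q,p)\le(1+\epsilon)\,d(q,S)$ has $\rho(p)\ge\epsilon\, d(q,S)$.*

*Proof.* Let $a$ be a nearest neighbor of $q$. Every predecessor of $p$ is farther than $(1+\epsilon)d(q,a)$ from $q$, and hence farther than $\epsilon\,d(q,a)$ from $a$. By the greedy rule, $p$ is at least as far from the set of its predecessors as $a$ is. $\square$

**The algorithm.** Put $r_i=(1+1/\epsilon)\rho(p_i)$ and

$$\Lambda(x,t)=\{p_i:\ d(x,p_i)\le2t\ \text{ and }\ t\le(A+1)r_i\}.$$

The procedure in Figure 1 plays the game with the true distances as answers, and then scans one such list.

> Procedure SEARCH (Input: a query $q$).
>
> 1. Probe $p_1$, and set $V=\{(p_i,r_i):2\le i\le n\}$.
> 2. While $V\neq\emptyset$, probe a point $x$ that minimizes $\max_t\operatorname{rk}(V[x,t])$, and set $V=V[x,d(q,x)]$.
> 3. Let $x$ be the probed point closest to $q$. Probe all of $\Lambda(x,d(q,x))$.
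> 4. Return the probed point closest to $q$.

Figure 1: The search procedure.

**The analysis.** *Proof of Theorem 2.1.* Let $p_i$ be the first valid answer in the greedy order. If $i=1$, then it is probed in line 1. Otherwise, Lemma 2.6 gives $d(q,p_i)\le r_i$, so the ball $(p_i,r_i)$ always passes the first test in (2.1). It is nevertheless eliminated, so some probe lies within $Ar_i$ of $p_i$. The point $x$ of line 3 therefore has $t=d(q,x)\le(A+1)r_i$.

If $x$ is not valid, then $d(q,p_i)<t$, and so $p_i\in\Lambda(x,t)$. In either case a valid point is probed.

Line 2 makes at most $\operatorname{rk}(V)$ probes, where $V$ is the initial family. Lemma 2.5 and (2.2) give $\operatorname{rk}(V)<m_{h+1}\le2^h(h+3+4N)$, and Lemma 2.3 gives the other bound. For $t>0$, the distances within $\Lambda(x,t)$ lie between $t/((A+1)(1+1/\epsilon))$ and $4t$, so Lemma 1.1 bounds its size. Finally, $\Lambda(x,0)=\{x\}$. $\square$

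**2.4 The data structure.** Computing ranks is expensive, so we compute them only on small samples. Arithmetic operations, comparisons and distance evaluations take unit time.

**Theorem 2.2.** *Let $X$ be doubling with $h(X)<\infty$, and fix $\epsilon,\beta>0$. Every $n$-point set $S\subseteq X$ can be preprocessed, in expected time $O(n^{1+\beta})$, into a structure of size $O(n^{1+\beta})$ that answers every $(1+\epsilon)$-NNS query correctly with $O(1)$ probes and in $O(\log n)$ time. The query bounds are worst-case, and the constants depend only on $X$, $\epsilon$ and $\beta$.*

*Proof.* We may assume that $\epsilon\le1$ and that $n$ is large. Take $\eta=1/4$. By Lemma 2.5, the ranks of families in finite subsets of $X$ are bounded by a constant $m\ge1$.

*Small sets.* Consider SEARCH on a set $Z\subseteq X$. For fixed $V$ and $x$, the real line splits into $O(|Z|)$ intervals on which $V[x,t]$ and $\Lambda(x,t)$ are constant. Exhaustive search to depth $m$ thus computes the entire procedure as a decision tree, in time $|Z|^{O(m)}$. A query then takes $O(1)$ probes and $O(1)$ binary searches. We call this decision tree, built with accuracy $\epsilon/3$, the *table* of $Z$.

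*Construction.* Let $b=\lceil n^\gamma\rceil$ for a small constant $\gamma>0$. The structure is a tree whose nodes hold subsets $P\subseteq S$, with $S$ at the root. If $|P|\le b^2$, then the node is a leaf and stores the table of $Z=P$. Otherwise, let $Z$ consist of $b^2$ independent uniform samples from $P$, and store the table of $Z$.

At such an internal node, label each $y\in P$ by the first point $z(y)$, in the greedy order of $Z$, that is within $2d(y,Z)$ of $y$. With insertion radii taken in $Z$, Lemma 2.6 gives

$$\rho(z(y))\ge d(y,Z).\tag{2.4}$$

Sort $P$ by label, and within each label by $d(y,Z)$. Cut the sorted list into blocks of $\ell=\lceil|P|/b\rceil$ points, the last of which may be shorter. These blocks are the children of $P$.

For $z\in Z$ and $t>0$, the set

$$I(z,t)=\{y\in P:\ z(y)=z,\ \ \epsilon t/4\le d(y,Z)\le2t\}$$

is contiguous in the sorted list. We claim that with probability at least $1/2$, all these sets have size at most $\kappa\ell$, for a constant $\kappa=\kappa(X,\epsilon)$.

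The sample misses the $\ell$ points of $P$ nearest to a given $y$ with probability at most $(1-1/b)^{b^2}\le e^{-b}$. So with probability at least $1-ne^{-b}\ge1/2$, every $y\in P$ has at most $\ell$ points of $P$ at distance less than $d(y,Z)$ from it. Now $I(z,t)\subseteq B(z,4t)$, so $I(z,t)$ is a union of $\kappa=O(1)$ sets of diameter less than $\epsilon t/4$. Each of them has at most $\ell$ points, which proves the claim.

The bound $|I(z,t)|\le\kappa\ell$ can be checked for all $z$ and $t$ by sliding a window along the sorted list. We resample until it holds. Then every $I(z,t)$ meets $O(1)$ blocks.

We also tabulate, for each $x\in Z$, the $O(|Z|)$ different values of the set

$$Z(x,t)=\{z\in Z:\ d(x,z)\le6t,\ \ \rho(z)\ge\epsilon t/4\},\qquad t>0.$$

By Lemma 1.1, each has $O(1)$ points.

The tree has depth $O(1/\gamma)$, and the nodes on each level are disjoint. The total space and expected time are therefore $n\,b^{O(m)}$. This is $O(n^{1+\beta})$ when $\gamma$ is small enough.

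*Queries.* At a node $P$, use the table to find a $(1+\epsilon/3)$-approximate nearest neighbor $x$ of $q$ in $Z$, and let $t=d(q,x)$. If $P$ is internal and $t>0$, recurse into every block that meets $I(z,t)$ for some $z\in Z(x,t)$. At the end, return the best point seen. The branching and the depth of this recursion are constant, and the blocks are found by binary search. This gives the stated query bounds.

For correctness, let $a\in S$ be nearest to $q$, and suppose that we visit a node $P$ containing $a$. If $P$ is a leaf, then $x$ is valid. If $P$ is internal and $x$ is not valid, then $d(q,a)<t/(1+\epsilon)$, and hence

$$2t\ \ge\ d(a,x)\ \ge\ d(a,Z)\ \ge\ d(q,Z)-d(q,a)\ \ge\ \frac{t}{1+\epsilon/3}-\frac{t}{1+\epsilon}\ \ge\ \frac{\epsilon t}{4}.$$

So $a\in I(z(a),t)$. Moreover $d(x,z(a))\le2t+4t$, which together with (2.4) gives $z(a)\in Z(x,t)$. Thus we also visit the child containing $a$. By induction, a valid point is found. $\square$

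**2.5 Improved bounds for normed spaces.** The *comparison angle* at $a$ between points $y,y'\neq a$ is the corresponding angle of a Euclidean triangle with the same side lengths. Say that $X$ is *$M$-angular* if, for every $a\in X$, any $M$ points other than $a$ include two whose comparison angle at $a$ is less than $\pi/6$. This is the global $\mathrm{ATB}(\pi/6)$ condition of [LOZ21]. Every finite-dimensional Alexandrov space of nonnegative curvature satisfies it for some $M$ [LOZ21, Proposition 14]. In such spaces a simple strategy works.

**Theorem 2.3.** *If $X$ is $M$-angular, then every family in a finite subset of $X$ has rank at most $2M$, and $D_X(n)=O(1)$. For data in a $k$-dimensional normed space, $(2+1/\epsilon)^{O(k)}$ probes suffice.*

*Proof.* Always probe the center of a smallest surviving ball. Suppose that $(a,r)$ survives the probes $y_1,\dots,y_j$, and write $d_i=d(y_i,a)>19r$. The probed balls have radius at most $r$. For $i<l$, the ball of $y_l$ and the ball $(a,r)$ both survive probe $i$, so $|d(y_i,y_l)-d_i|\le2r$. It follows that $d_l\le2d_i+2r<2.2\,d_i$. It also follows that the comparison angle $\theta$ at $a$ between $y_i$ and $y_l$ satisfies

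$$\cos\theta\le\frac{d_i^2+d_l^2-(d_i-2r)^2}{2d_id_l}\le\frac{d_l}{2d_i}+\frac2{19}.$$

So if $\theta<\pi/6$, then $d_l>1.5\,d_i$. Since $1.5^2>2.2$, no probe makes such a small angle with both an earlier and a later probe. The probes therefore split into two classes, neither of which contains a small angle. Each class has fewer than $M$ points, so $j<2M$.

An angular space is doubling, because a non-doubling space contains arbitrarily large sets with all comparison angles close to $\pi/3$ (see the proof of Lemma 3.3). The analysis of SEARCH with $\eta=1/4$ now gives $2M+(2+1/\epsilon)^{O(\dim(X))}$ probes.

A $k$-dimensional normed space has doubling dimension $O(k)$, and it is $(17^k+1)$-angular. Indeed, by a volume argument, any $17^k+1$ unit vectors include two at distance at most $1/8$. Let $y,y'$ lie in these two directions from $a$, at distances $s\le s'$. Then $\|y-y'\|^2\le(s'-s+s/8)^2\le(s'-s)^2+ss'/4$. The cosine of their comparison angle is thus at least $7/8>\cos(\pi/6)$. $\square$

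**2.6 Exact search in KR metrics.** The *KR-dimension* $\dim_{\rm KR}$ of a finite metric space is the least $c$ such that $|B(x,2r)|\le2^c|B(x,r)|$ for all $x$ and $r$. When $S\cup\{q\}$ has bounded KR-dimension, exact NNS takes $O(\log n)$ probes [KR02, KL04]. Opaque trees decide when this logarithm is needed as well.

**Theorem 2.4.** *Let $X$ be any metric space, and fix $c\ge2$. Consider exact NNS on sets $S\subseteq X$ of at most $n$ points, under the promise $\dim_{\rm KR}(S\cup\{q\})\le c$. The worst-case number of probes, deterministic or randomized, is $O(1)$ if $h(X)<\infty$ and $\Theta(\log n)$ otherwise.*

*Proof.* The promise implies $\dim(S)=O(c)$ ([GKL03]; see [KL04, Lemma 1.1]). So Theorem 2.1 finds, within the stated upper bounds, a point $x$ with $t=d(q,x)\le2d^*$, where $d^*=d(q,S)$. If $t=0$, we are done. Otherwise, probe all points of $S$ in $B(x,2t)$, which include the nearest neighbor. They lie in $B(q,6d^*)$, so their number is at most $2^{3c}|B(q,3d^*/4)|=2^{3c}$. The lower bound follows from Lemmas 3.1 and 3.2 below, with $\eta=1/4$ and $\epsilon=1$. $\square$

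## 3 Lower bounds

We first show that opaque trees are as hard as the tree of [KL04]. We then complete the proof of Theorem 1.1 and examine the sharpness of our bounds.

**Lemma 3.1.** *Let $T$ be an $\eta$-opaque tree of depth $k\ge1$, where $\eta<1/(2+\epsilon)$. Then $(1+\epsilon)$-NNS on $T$ requires $k$ probes deterministically, and $k/2$ probes with randomization.*

*Proof.* For distinct $x,a\in T$, let $C(x,a)$ be the largest cluster that contains $a$ but not $x$. For each $a\in T$, define a query $q_a$ by its distances $f_a(x)=d(q_a,x)$:

$$f_a(a)=\eta s_a,\qquad f_a(x)=\min_{y\in C(x,a)}\bigl(d(x,y)+\eta s_y\bigr)\quad(x\ne a).$$

By opacity,

$$|f_a(x)-d(x,y)|\le\eta s_y\qquad\text{for all }y\in C(x,a).\tag{3.1}$$

Taking $y=a$ gives

$$(1-\eta)\,d(x,a)\le f_a(x)\le(1+\eta)\,d(x,a)\qquad(x\ne a).\tag{3.2}$$

In particular, $f_a(y)\ge\eta s_y$ for every $y\in T$.

We check the triangle inequalities for $q_a$ and distinct points $x,y\in T$. Up to exchanging $x$ and $y$, there are two cases.

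- Suppose that $x\neq a$ and $y\in C(x,a)$. Then (3.1) gives $|f_a(x)-d(x,y)|\le f_a(y)$. Also $f_a(y)\le d(x,y)$. This is clear if $y=a$, and otherwise $f_a(y)\le(1+\eta)\eta\,d(x,y)$ by (3.2) and separation.
- Suppose that $x,y\ne a$ and $C(x,a)=C(y,a)$. Then $f_a(x)$ and $f_a(y)$ are values of the same minimum of 1-Lipschitz functions, so $|f_a(x)-f_a(y)|\le d(x,y)$. Both points lie in the sibling cluster of $C(x,a)$, so $d(x,y)\le\eta\,d(x,a)\le f_a(x)$.

Thus $q_a$ is a legal query. Its only valid answer is $a$, because every other point is at distance at least $(1-\eta)s_a>(1+\epsilon)\eta s_a$.

Let $F(j,i)$ be the largest number of queries $q_a$, with $a$ in a given cluster of size $2^i$, that a deterministic algorithm with $j$ probes can answer correctly. Then $F(0,i)=1$. A probe outside the cluster gets the same answer from all these queries. A probe $x$ inside it splits the cluster into $\{x\}$ and clusters of sizes $2^0,\dots,2^{i-1}$, and the answer is constant on each part. Hence

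$$F(j,i)\le\max\Bigl\{F(j-1,i),\ 1+\sum_{l<i}F(j-1,l)\Bigr\}.$$

By induction, $F(j,k)\le\sum_{l\le j}\binom kl$. This is less than $2^k$ if $j<k$, and at most $2^{k-1}$ if $j<k/2$. The randomized bound follows by choosing $a$ uniformly. $\square$

**Lemma 3.2.** *The queries above satisfy $\dim_{\rm KR}(T\cup\{q_a\})\le2$.*

*Proof.* Write $B_T$ for balls in $T$. We first show that $|B_T(y,4r)|\le2|B_T(y,r)|$ for $y\in T$. Let $C$ be the largest cluster with $y\in C\subseteq B_T(y,r)$. If $C=T$, the claim is trivial. Otherwise, the parent of $C$ has a point farther than $r$ from $y$, so by separation the parent contains $B_T(y,4r)$. This proves the claim. Consequently, in $T\cup\{q_a\}$, doubling the radius of a ball centered in $T$ at most triples its size.

For balls centered at $q_a$, (3.2) gives $|B(q_a,r)|\ge|B_T(a,4r/5)|$, where $q_a$ is counted in place of $a$. It also gives $|B(q_a,2r)|\le1+|B_T(a,8r/3)|$. The ratio is again at most 3. $\square$

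**Lemma 3.3.** *If $X$ is not doubling, then $D_X(n)\ge n-1$ and $R_X(n)\ge2n/3-1$.*

*Proof.* A non-doubling space has arbitrarily large finite subsets in which all distances are within a factor of 4 of each other. By Ramsey's theorem, for every $\theta>0$ it has $n$ points with all distances in some interval $[r,(1+\theta)r]$. Take $\theta=1/(2+\epsilon)$. Let $q_a$ be at distance $\theta r$ from one of these points, $a$, and at distance $r$ from the rest. This is a legal query whose only valid answer is $a$. A deterministic algorithm with $j$ probes is correct for at most $j+1$ choices of $a$. $\square$

*Proof of Theorem 1.1.* Theorem 2.1 gives (a) and the upper bound in (b). Lemma 3.3 and exhaustive search give (c).

It remains to prove the lower bounds in (b). Let $X$ be doubling with $h(X)=\infty$. By Lemma 3.1 with $\eta=1/4$, 2-NNS on subsets of $X$ needs an unbounded number of probes. Theorem 2.1 then forces $h_\eta(X)=\infty$ for every $\eta$. Given $\epsilon$, choose $\eta<\min\{1/4,\,1/(2+\epsilon)\}$. Since every cluster of an opaque tree is itself opaque, $X$ contains an $\eta$-opaque tree of depth exactly $\lfloor\log n\rfloor$. Apply Lemma 3.1 to this tree. $\square$

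**Remark.** The bound $\lfloor\log n\rfloor$ is attained by $\mathbb U$ for $\epsilon=3$. Keep a set $W$ of candidates, initially $S$. While $|W|>1$, probe the point $x$ reached by always entering the larger branch of the trie of $W$. Among the values $d(x,y)$ with $y\in W$, choose a value $\tau$ closest to the answer, and keep the candidates at distance $\tau$ from $x$. Each probe at least halves $W$.

If the nearest neighbor $a$ is discarded at some step, then $0<|\tau-d(x,a)|\le2d(q,a)$. Distinct nonzero distances in $\mathbb U$ differ by a factor of at least 10, so both $\tau$ and $d(x,a)$ are at most $3d(q,a)$. Since $\mathbb U$ is an ultrametric, all remaining candidates are within $3d(q,a)$ of $a$, and they are therefore valid.

Finally, Lemma 3.1 is linear in the depth of the tree, whereas Theorem 2.1 is exponential in it. The next lemma, proved in the Appendix, shows that the factor $2^h$ cannot be replaced by $2^{o(h)}$.

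**Lemma 3.4.** *For every large integer $K$ there is a data set $S$ with $\dim(S)=O(1)$ and $h(S)\le3\log K+6$ on which deterministic $(1+\epsilon)$-NNS requires $\Omega(K/\log K)$ probes, for every $\epsilon$.*

## A Appendix

*Proof of Lemma 3.4.* Let $S=\{0,1\}^K$, and write $x_{\le j}$ for the prefix of $x$ of length $j$. Put $p=1/(8K^2)$. For each $j\le K$, *mark* every unordered pair of distinct strings of length $j$ independently with probability $p$. If $x,y\in S$ first differ in position $i$, set

$$d(x,y)=10^{-i}+0.9\sum_{j>i:\ \{x_{\le j},\,y_{\le j}\}\text{ marked}}10^{-j}.$$

Then $10^{-i}\le d(x,y)\le1.1\cdot10^{-i}$.

Any three distinct strings can be named $x,y,y'$ so that $y$ and $y'$ first differ in some position $j$, and $x$ differs from them earlier. We then have $|d(x,y)-d(x,y')|\le10^{-j}\le d(y,y')\le d(x,y)$, so $d$ is a metric. It is within a factor of 1.1 of a subspace of $\mathbb U$, and hence $\dim(S)=O(1)$. Moreover, if exactly one of $\{x_{\le j},y_{\le j}\}$ and $\{x_{\le j},y'_{\le j}\}$ is marked, then

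$$|d(x,y)-d(x,y')|\ge0.8\cdot10^{-j}>d(y,y')/2.\tag{A.1}$$

*Opaque trees are small.* Let $M=32K^3+1$, and consider $M$ pairs of sibling leaves in a $\frac14$-opaque tree. If one pair first differs in position $j$, then by separation no point of another pair shares its prefix of length $j-1$. This prefix condition does not depend on the marks. Fix $M$ pairs that satisfy it.

For any two of the pairs, let $\{y,y'\}$ be one whose first difference $j$ is latest, and let $x$ be a point of the other. By (A.1), opacity requires that $\{x_{\le j},y_{\le j}\}$ and $\{x_{\le j},y'_{\le j}\}$ are both marked or both unmarked. This event has probability $1-2p(1-p)\le e^{-p}$. The prefixes involved identify the two pairs, so the $\binom M2$ events depend on disjoint sets of marks.

All of them hold with probability at most $e^{-p\binom M2}=e^{-2KM}$. There are at most $4^{KM}$ choices of pairs. So with probability $1-o(1)$ we have $2^{h(S)-1}\le32K^3$, that is, $h(S)\le3\log K+6$.

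*Marks are sparse.* Let $L=\lceil4\log K\rceil$. Fix a string $v$ of length $i$ and a string $u$ of length $j\ge i+L$. Since $p2^{j-i}\ge K^2/8$, the Chernoff bound shows that, except with probability $e^{-K^2/24}$, at most a $2p$ fraction of the length-$j$ extensions of $v$ form a marked pair with $u$. There are at most $4^{K+1}$ choices of $(u,v)$. We may therefore fix a marking for which this holds for all of them, and for which the bound on $h(S)$ holds too.

*The adversary.* The query will be a point of $S$, which the algorithm must then identify exactly. The adversary keeps a prefix $v$, of length $i$, and a set $G\subseteq S$ of extensions of $v$ that are consistent with all answers so far. Initially $v$ is empty and $G=S$. The *density* of $G$ is $|G|/2^{K-i}$.

On a probe $x$, remove from $G$ every $y$ that agrees with $x$ in the first $i+L$ positions. Also remove every $y$ for which $\{x_{\le j},y_{\le j}\}$ is marked for some $j>i+L$. The density drops by at most $2^{-L}+2pK\le1/(2K)$. For the remaining strings, $d(x,y)$ depends only on $y_{\le i+L}$. By averaging, we can extend $v$ by $L$ bits and restrict $G$ accordingly without lowering the density. The adversary answers with the common value of $d(x,y)$ on the new $G$.

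After $\lfloor K/L\rfloor-1$ probes, the density is at least $1/2$ and at least $L$ positions are still free. Hence $|G|\ge2$, and the algorithm errs on some query in $G$. $\square$
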